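# NO UNIVERSAL RATE OF ESTIMATION OR MIXING FOR PURE PHASES OF MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Marton and Shields proved that the $k$-block distribution of an irreducible Markov chain of entropy $H$ can be estimated in total variation from a sample of length $n$ when $k\le(\log n)/(H+\varepsilon)$. Steif asked whether the analogous statement holds for Markov random fields. We show that it does not, even for fields with trivial tail, and that no slower growth of $k$ and no other estimator repairs it. For every $d\ge2$ there is a finite alphabet such that, given any $k(n)\to\infty$ and any sequence of estimators, the expected error tends to 1 along a subsequence for some stationary Markov random field with trivial tail. The correlations of this field can also be made to exceed any prescribed rate of decay along a subsequence of distances. For $d\ge6$, all of these fields are Gibbs measures for one nearest neighbor interaction without hard constraints, which has uncountably many translation invariant pure phases. For $2\le d\le5$, our examples have hard constraints.

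*AMS subject classifications.* Primary 62M40, 60G60; secondary 60K35, 82B20.

*Key words and phrases.* Estimation, Markov random fields, pure phases, decay of correlations, probabilistic cellular automata.

## 1. Introduction.

Let $\{X_v\}_{v\in\mathbf Z^d}$ be a stationary random field with values in a finite set $A$. One observes a single realization in a box of side $n$ and wants to recover the joint distribution in a box of side $k(n)$, where $k(n)\to\infty$. For $d=1$, Marton and Shields [13, 14] showed that no choice of $k(n)$ serves for all ergodic processes. They also showed that for an irreducible Markov chain, counting frequencies succeeds up to the limit imposed by entropy. Steif [18] obtained this conclusion in higher dimensions, for $k(n)^d\le(\log n^d)/(H+\varepsilon)$, under a mixing condition with a summable rate. He asked whether the Markov property could replace that condition.

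Behind this is a more basic question. A finite Markov chain which mixes at all mixes exponentially fast. A Markov field at a critical point may mix only polynomially fast. Does a finite local rule impose *any* rate on a field which mixes? Since $n$ is exponentially large in $k^d$, even a very weak rate would be of use for estimation.

Some degenerate examples should be set aside. One can hide an arbitrary one-dimensional process in a Markov field by making the field constant on hyperplanes, or by using the process to choose the signs in a stack of low temperature Ising planes. Much more elaborate structures can be stored in Gibbs measures by the methods of Toom [19], Gács and Reif [5] and Gács [4]. Miękisz and Taati [15] recently obtained quasicrystals in this way. In all these constructions the structure survives because it can be read from infinitely far away, so a stationary version of the field has a nontrivial tail. The substantial question concerns *pure phases*, which are both stationary and tail trivial. Such a field is mixing of all orders. Among stationary Markov fields, the pure phases are those with the $K$-property (see [10]).

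We prove that pure phases obey no rate. In every dimension $d\ge2$ we construct a nontrivial convex set of stationary Markov fields in which the pure phases are dense. A pure phase can then imitate a mixture of different phases on as large a box as we please, and this defeats every estimator. For $d\ge6$ the set consists of Gibbs measures for a single nearest neighbor interaction with finite energies. The closest earlier examples with trivial tail that we know are those of Hoffman [8, 9], which use hard constraints and concern the Bernoulli property. Our example for $d=2$ uses his idea of coloring a fluctuating family of paths.

Most of the work lies in removing the hard constraints. The field will be the space-time history of a noisy cellular automaton. The method of [5] lets the automaton run any periodic program reliably, but the position of that program is then tail information. We show that every such program can be run, in randomly shifted copies, inside large enclosures maintained by a much sparser program. Each shift has to be a collective random decision, made by many noisy sites with no preferred origin. The enclosures contain the damage where that decision is not unanimous. A category argument then produces fields with no tail information left.

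Section 2 states the results and Section 3 makes some reductions. Sections 4–7 treat $d\ge6$, and Section 8 treats the remaining dimensions.

## 2. Definitions and statements of results.

We use the maximum norm $|\cdot|$ on $\mathbf Z^d$, and write $\Lambda_r=[-r,r]^d\cap\mathbf Z^d$ and $B_1^n=\{1,\dots,n\}^d$. For a measure $\mu$ on $A^{\mathbf Z^d}$, the restriction to a set $\Lambda$ is $\mu|_\Lambda$, and $\mu_k=\mu|_{B_1^k}$. The total variation distance is $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, which is at most 1. Sets of measures carry the weak topology.

DEFINITION 2.1. A measure is a *Markov random field* if, for every finite $\Lambda$, the conditional distribution in $\Lambda$ given the outside depends only on the nearest neighbors of $\Lambda$. It is a *pure phase* if it is stationary and the tail $\bigcap_l\sigma(X_v:v\notin\Lambda_l)$ is trivial.

For Gibbs measures, tail triviality is equivalent to extremality [6]. Interactions are always translation invariant. An interaction has *no hard constraints* if all its values are finite.

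DEFINITION 2.2. Given $\{k(n)\}$, a *sequence of estimators* is a sequence of maps $\theta_n$ from $A^{B_1^n}$ to the probability measures on $A^{B_1^{k(n)}}$. Following [13, 18], $\{k(n)\}$ is *admissible* for $\mu$ if $\|\theta_n-\mu_{k(n)}\|\to0$ a.s. when $\theta_n$ is the empirical distribution.

Our main result is the following.

THEOREM 2.3. *For every $d\ge2$ there are a finite set $A$ and a compact convex set $\mathscr K$ of stationary Markov random fields on $A^{\mathbf Z^d}$ such that:*

(i) *the pure phases are dense in $\mathscr K$;*

(ii) *for some $a\in A$, the probability $\mu(X_0=a)$ is not constant on $\mathscr K$.*

*If $d\ge6$, all members of $\mathscr K$ are Gibbs measures for one nearest neighbor interaction with no hard constraints.*

THEOREM 2.4. *Let $A$, $\mathscr K$ and $a$ be as in Theorem 2.3. Fix $k(n)\to\infty$, a sequence of estimators $\theta_n$ and numbers $\gamma_n\to0$. Then there is a dense $G_\delta$ subset of $\mathscr K$, consisting of pure phases $\mu$, on which*

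$$\limsup_{n\to\infty}E_\mu\|\theta_n-\mu_{k(n)}\|=1 \tag{2.1}$$

*and, for infinitely many $n$,*

$$\min_{|v|=n}\operatorname{Cov}_\mu\big(I_{\{X_0=a\}},I_{\{X_v=a\}}\big)>\gamma_n. \tag{2.2}$$

COROLLARY 2.5. *For $d\ge2$, no sequence $k(n)\to\infty$ is admissible for all pure phases in $\mathscr K$. For $d\ge6$, there is a nearest neighbor interaction on a finite alphabet, with no hard constraints, which has uncountably many pure phases.*

The second assertion holds because $\mathscr K$ has no isolated points, so a dense $G_\delta$ subset is uncountable. Since entropy is at most $\log|A|$, taking $k(n)^d\le(\log n^d)/(\log|A|+1)$ answers the question in [18] negatively, even for convergence in probability.

We do not know whether hard constraints can be avoided for $2\le d\le5$. We also make no claim about interactions with a unique Gibbs measure.

## 3. Reductions.

For $l>r$, let

$$\Delta_{r,l}(\mu)=\big\|\mu|_{\Lambda_r\cup\Lambda_l^c}-\mu|_{\Lambda_r}\times\mu|_{\Lambda_l^c}\big\|,\qquad \Delta_r(\mu)=\inf_l\Delta_{r,l}(\mu).$$

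Thus $\Delta_{r,l}$ is the expected distance between $\mu|_{\Lambda_r}$ and the conditional law in $\Lambda_r$ given the outside of $\Lambda_l$. It decreases in $l$. By reverse martingale convergence, the tail is trivial if and only if $\Delta_r=0$ for all $r$.

LEMMA 3.1. (i) *On a set of fields which are Markov with a common finite range, $\Delta_r$ is upper semicontinuous. Hence those with trivial tail form a $G_\delta$.*

(ii) *If $\mu$ is the average of finitely many tail trivial measures $\nu_w$, then $\Delta_r(\mu)$ is at most the average of $\|\nu_w|_{\Lambda_r}-\mu|_{\Lambda_r}\|$.*

PROOF. By the Markov property, $\Lambda_l^c$ may be replaced in $\Delta_{r,l}$ by a finite boundary layer. So $\Delta_{r,l}$ is continuous, which gives (i). For (ii), conditioning also on the index $w$ can only increase the expected distance. Now let $l\to\infty$. □

PROOF OF THEOREM 2.4 FROM THEOREM 2.3. The use of category to obtain slow convergence is classical; see, for example, [2]. Fix $J\ge4$. The set of $\mu\in\mathscr K$ for which $E_\mu\|\theta_n-\mu_{k(n)}\|>1-3/J$ for some $n\ge J$ is open. So is the set on which (2.2) holds for some $n\ge J$. By Lemma 3.1 and Baire's theorem, it suffices to show that both sets meet every nonempty convex open $U\subseteq\mathscr K$.

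Choose distinct pure phases $\nu_1,\dots,\nu_{J^2}$ in $U$. They are ergodic and hence mutually singular. So there are disjoint sets $T_i\subseteq A^{B_1^{k(n)}}$ with $\nu_i(T_i)\to1$ as $n\to\infty$. Take independent uniform indices $i_1,\dots,i_J$, and put $\mu=J^{-1}\sum_j\nu_{i_j}\in U$.

When we average the expected error over these indices, symmetry lets us assume that the sample comes from $\nu_{i_1}$. It is then independent of $i_2,\dots,i_J$. The set $T=\bigcup_{j\ge2}T_{i_j}$ therefore satisfies $E\theta_n(T)\le J/J^2$, while $\mu_{k(n)}(T)\ge1-1/J-o(1)$. For large $n$, some choice of indices gives an expected error greater than $1-3/J$.

Next, a nonconstant affine function on $\mathscr K$ is nonconstant on $U$. So $U$ contains pure phases $\nu,\nu'$ for which $c=\nu(X_0=a)-\nu'(X_0=a)\ne0$. Under $(\nu+\nu')/2$, the covariance in (2.2) tends to $c^2/4$ as $|v|\to\infty$. □

LEMMA 3.2. *It suffices to prove Theorem 2.3 with "finite range" in place of "nearest neighbor," both for the Markov property and for the interaction.*

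PROOF. If $X$ is Markov with range $r$, the field of patterns $X|_{v+\Lambda_r}$ is nearest neighbor Markov. This suffices when hard constraints are allowed.

Otherwise, write the Gibbs weight as $\prod_v\varphi(X|_{v+\Lambda_r})$ with $\varphi>0$. Let $P$ be a strictly positive stochastic matrix on $A$. If $P$ is close enough to the identity, the linear equations

$$\varphi(x)=\sum_{y\in A^{\Lambda_r}}\psi(y)\prod_{w\in\Lambda_r}P^{\|w\|_1}(x_w,y_w)$$

have a strictly positive solution $\psi$.

For each $v$ and $w\in\Lambda_r$, choose a shortest lattice path from $v+w$ to $v$, in a translation invariant way. Attach $X_{v+w}$ to its first site and a new $A$-valued variable to each later site. Give consecutive variables the weight $P$, and give the variables arriving at $v$ the joint weight $\psi$. These are positive nearest neighbor weights on a larger finite alphabet, and summing out the new variables recovers the old weight.

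Given an old Gibbs field $X$, sample the new variables according to these weights, independently for different $v$. The result is a Gibbs field for the new interaction. This map on measures is affine and continuous, and it preserves (ii). It also preserves pure phases, since the new field is a finite range function of $X$ and an independent i.i.d. field. □

## 4. Sparse noise and erosion.

The last coordinate $t(v)$ of a site will be called time. A *path* is a sequence of sites in which each step has norm at most 3 and decreases time by 1. Let $F$ be a random set of *faults*, containing each site independently with probability $\varepsilon$. We sort the faults by scale, in the manner of [4, 5] and [3].

Fix

$$a_1=400,\quad a_2=400(a_1+1),\quad a_3=400(a_2+3),\quad Q=10^6a_3,$$

and let $L_0=1$ and $L_{n+1}=Q2^nL_n$. Put $F_0=F$ and

$$F_{n+1}=\{v\in F_n:\ 5L_n<|v-v'|\le L_{n+1}\text{ for some }v'\in F_n\}.$$

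For integers $1\le a\le a_3+1$, let

$$D_a^n=\{v:\operatorname{dist}(v,F_j)\le aL_j\text{ for some }j\ge n\},\qquad D_a=D_a^0.$$

A site within distance $c$ of $D_a$ lies in $D_{a+c}$. We call $v$ *$N$-calm* if $\operatorname{dist}(v,F_n)>4L_{n+1}$ whenever $L_{n+1}>N$.

LEMMA 4.1. *For sufficiently small $\varepsilon>0$, the following hold.*

(i) *$\mathbf P(0\in D_{a_3})\le1/10$, and $\mathbf P(0\text{ is not }N\text{-calm})=O(N^{-c})$ for every $c$. Almost surely, each site belongs to only finitely many $D_a^n$.*

(ii) *Two sites of $D_a^n\setminus D_a^{n+1}$ are at distance at most $7aL_n$ or more than $L_{n+1}/2$.*

(iii) *A path with $N\ge L_{n'}$ sites has at most $2^{-n}N/10$ sites in $D_a^n\setminus D_a^{n'}$. A path with $N$ sites which starts at an $N$-calm site has at most $2^{-n}N/10$ sites in $D_a^n$.*

PROOF. The event $\{v\in F_n\}$ depends only on the faults within distance $2L_n$ of $v$. Its probability $p_n$ therefore satisfies $p_{n+1}\le(3L_{n+1})^dp_n^2$. Since $\log L_n=O(n^2)$, we get $p_n\le(C\varepsilon)^{2^n}$. Part (i) follows by union bounds and Borel–Cantelli.

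The two sites in (ii) are within $aL_n$ of points of $F_n\setminus F_{n+1}$. These points are at distance at most $5L_n$ or more than $L_{n+1}$, which gives (ii).

For (iii), let $n\le j<n'$. Cut the path into at most $7N/L_{j+1}$ pieces of diameter at most $L_{j+1}/2$. By (ii), each piece has at most $8aL_j$ sites in $D_a^j\setminus D_a^{j+1}$. Summing over $j$ gives at most $112a2^{-n}N/Q$ sites. For the last assertion, choose $n'$ with $L_{n'}\le N<L_{n'+1}$. Calmness implies that the path misses $D_a^{n'}$. □

We fix such an $\varepsilon$ once and for all. The next lemma is a form of Toom's stability theorem [19]. Its hypothesis and conclusion refer to sets of the same kind, which will allow us to apply it three times in succession.

Consider a finite set $E$ of vertices, each located at a site. Each vertex may have *parents* in $E$, one step of a path away from it. A *chain* passes repeatedly from a vertex to one of its parents. The *depth* of $v$ is the greatest number of steps in a chain from $v$.

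LEMMA 4.2. *Let $a\le a_2+3$. Let $\ell_i$ be two or three linear functions with $\sum_i\ell_i=0$ and $|\ell_i(v)|\le8|v|$. Suppose that vertices in $D_a$ have no parents, and that every other vertex $v$ has, for each $i$, a parent $w$ with $\ell_i(w)\ge\ell_i(v)+1$. Then for each $v\in E$ there is an $n$ such that both $\operatorname{dist}(v,F_n)$ and the depth of $v$ are at most $400aL_n$. In particular, $E\subseteq D_{400a}$.*

PROOF. Write $D^n=D_a^n$ and $b=125a$. Let $E^n$ be the set of vertices from which some chain, possibly with no steps, ends in $D^n$. Then $E^0=E$. We prove the following statements by induction, with constants $c_n\in[1/2,1]$.

$(\mathrm A_n)$ For each $v\in E^n$ and each $i$, there is a chain from $v$ to $D^n$ whose first $j$ steps increase $\ell_i$ by at least $c_nj-L_n$, for every $j$ up to its length.

$(\mathrm B_n)$ If $v\in E^n\setminus E^{n+1}$, every chain from $v$ to $D^n$ has at most $bL_n$ steps.

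Statement $(\mathrm A_0)$ holds with $c_0=1$.

Assume $(\mathrm A_n)$, and let $v$ be an earliest counterexample to $(\mathrm B_n)$. All chains from $v$ to $D^n$ have at most $bL_n+1$ steps and end outside $D^{n+1}$. By Lemma 4.1(ii), their endpoints are within $7aL_n$ of each other. One has more than $bL_n$ steps, so all have more than $(b-7a)L_n$ steps. Let $w_i$ be the endpoints of the chains in $(\mathrm A_n)$. In the identity

$$\sum_i\ell_i(w_i-v)=\sum_i\ell_i(w_i-w_1),$$

each term on the left exceeds $(59a-1)L_n$ and each term on the right is at most $56aL_n$. This contradiction proves $(\mathrm B_n)$.

Now assume $(\mathrm A_n)$ and $(\mathrm B_n)$, and let $v\in E^{n+1}$. Follow the chain given by $(\mathrm A_n)$. If it ends in $D^{n+1}$, stop. Otherwise it ends at some $w\in D^n\setminus D^{n+1}$, and we keep it only up to its last vertex $v'$ in $E^{n+1}$. By $(\mathrm B_n)$, $v'$ is at most $bL_n+1$ steps from $w$. From $v'$, make a *detour* of $2bL_n$ steps along a chain to $D^{n+1}$, stopping if that chain ends. Then repeat the procedure.

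Two successive points $w$ differ in time by at least $bL_n-1>7aL_n$, so they are more than $L_{n+1}/2$ apart. Successive detours therefore begin at least $L_{n+1}/12$ steps apart. Compared with a gain of $c_n$ per step, a detour loses at most $50bL_n$, and each piece between detours loses at most $L_n$. The loss in $j$ steps is at most

$$L_n+51bL_n(1+12j/L_{n+1})\le L_{n+1}+612b2^{-n}j/Q.$$

Thus $(\mathrm A_{n+1})$ holds with $c_{n+1}=c_n-612b2^{-n}/Q$, and these constants stay above $1/2$.

Finally, each $v$ lies in some $E^n\setminus E^{n+1}$. By $(\mathrm B_n)$, it is within $(3b+a)L_n$ of $F_n$. A chain from $v$ has at most $bL_j+1$ vertices in $E^j\setminus E^{j+1}$ for each $j\le n$, and so at most $3bL_n$ in all. □

## 5. The automaton.

We first describe a deterministic automaton $G$ on $\mathbf Z^3$, whose sites are written $z=(x,y,u)$. A state is either a *wall* or a triple consisting of a mark, a work symbol and a Turing machine head, each of which may be absent. The state is *blank* if all three are absent. A mark is an arrow pointing to one of the six nearest neighbors, a spot of inert paint, or one of finitely many *gates*, to be described below. The rules are as follows.

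1. A site $z$ becomes a wall if an arrow at a nearest neighbor points to it, or if all the sites $z+w$ with $w\in\{0,1\}^3\setminus\{0\}$ are walls. A wall to which neither condition applies becomes blank.
2. On the other sites, each head rewrites its own site and is replaced by at most two heads at that site or its nearest neighbors. Heads entering walls are lost, and collisions are settled by a fixed priority.
3. Each site receives an *input bit* at each step. This bit is used only by a head at that site in a special reading state, and it affects only the new state of that site.

*Robots.* We use the heads for construction, in the spirit of von Neumann [16]. A robot is a word of work symbols, parallel to the $x$-axis, with one head. Its position is its first site. The word holds a program and its memory, and the program issues orders of the following kinds:

- perform one step of computation;
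- move the word by one lattice step;
- write or erase a mark at either end of the word;
- read the input bit at the robot's position;
- *print* a word stored in memory at displacement $(0,3,0)$, and start it as a new robot;
- vanish.

A universal Turing machine with finitely many copying routines carries out all of these, so one finite set of states serves for all programs. The head visits only the word and, when moving or printing, the sites leading to and occupied by the new word. By padding with a clock, we make every order take the same number $\tau$ of steps, where $\tau$ is a polynomial in the length of the word. We add one order, a *pause*, which takes $\tau+1$ steps. A robot can then keep time modulo any given $T$ and act at any chosen residue. Robots pass over marks freely, and we will keep them away from walls and from each other.

*Holes.* Let $C$ be a cube of side at least 2. Its *shell* is the set of sites at distance 1 from it, and its *top* $z^*$ is the site of the shell with all coordinates maximal. We call $C$ *sealed* if every shell site except $z^*$ is a wall maintained by an arrow outside $C$ and the shell. While $C$ is sealed, the new states outside $C$ do not depend on the states in $C$. This includes the state at $z^*$, which has no nearest neighbor in $C$. The shell alone creates no walls in $C$ as long as $z^*$ is not a wall.

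Suppose that $C$ is sealed from time $t_0$, and that from time $t_1>t_0$ the top is also maintained as a wall. Then $C$ is *flooded*. By rule 1 and induction, $z\in C$ is a wall from time $t_1+\|z-z^*\|_1$ on, whatever $C$ contained. If the arrows are removed once the flood is complete, the walls disappear and leave blanks. We call

$$\{(z,t):z\in C,\ t_0\le t<t_1+\|z-z^*\|_1\}$$

a hole. No update outside the hole depends on a state inside it.

DEFINITION 5.1. A *plan* $\pi$ assigns states to the points of $\mathbf Z^3\times\mathbf Z$ outside a union $\mathscr H$ of holes, and has the following property. If $(z,t+1)\notin\mathscr H$, then $G$ produces $\pi(z,t+1)$ at $z$ from every configuration which agrees with $\pi(\cdot,t)$ outside $\mathscr H$, for all input bits.

A *device* is a plan which is periodic, with period cell $B\times[0,T)$ for a box $B$ having its lowest corner at 0, and which satisfies the following two conditions.

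(i) The boundary layer of $B$ is always blank and outside $\mathscr H$. At time 0 there are no holes, and $B$ contains only one robot, at $(1,1,1)$.

(ii) For some $n$ and some $g\ge\max(L_n,2^{-n}T)$, each period has $g+1$ consecutive *rest times*, at which there are no holes and no gates.

By (i), copies of the robot placed in disjoint translates of $B$ run without affecting each other.

*The noisy automaton.* Let $d\ge6$, and write a site as $v=(p,z,t)$ with $p\in\mathbf Z^{d-4}$. We call $p$ the *column*. The spin is $X(v)=(M(v),R(v))$, where $M(v)$ is a state of $G$ and $R(v)\in\{0,1\}^2$ has two *tracks*. The *noise* is i.i.d. At each site it consists of a fault indicator, a uniform spin and a fair coin, all independent. At a fault, $X(v)$ is the uniform spin. At any other site it is computed from time $t-1$ as follows.

Apply $G$ to $M$ in each of the columns $p$, $p+e_1$ and $p+e_2$. The input bit at $z$ is the first track of $R$ at $z-(0,3,0)$ in the same column. Let $M(v)$ be the majority of the three results at $z$, or the first result if all differ. This is the stacking of Gács and Reif [5].

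A gate is an arbitrary function, with values in $\{0,1\}^2$, of the coin at $v$ and the values of $R$ at time $t-1$ in the plane $u-1$ within distance 3 of $v$. If $M(p,z,t-1)$ carries a gate, then $R(v)$ is its value. Otherwise $R(v)=(0,0)$.

A *run* is a solution of this recursion. The recursion defines a Markov chain whose local transition probabilities $\varphi$ are strictly positive. The law of any two-sided trajectory of such a chain is a Gibbs measure for the finite range interaction $-\log\varphi$ (see [7]). This is our interaction.

Given a plan $\pi$, an *error* is a site $(p,z,t)$ with $(z,t)\notin\mathscr H$ and $M(p,z,t)\ne\pi(z,t)$. To *start a run from $\pi$*, at a time without holes, means to take $M=\pi$ and $R=(0,0)$ in every column at that time.

LEMMA 5.2. *In a run started from a plan, all errors lie in $D_{a_1}$.*

PROOF. If an error is not a fault, then $G$ gave a wrong result in two of the three columns. By the definition of a plan, each of those two columns has an error within distance 1 at the preceding time. Each of the functions

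$$-3p_1-t,\qquad-3p_2-t,\qquad3p_1+3p_2+2t$$

increases by 1 on passing to one of these two errors. Take them as the parents of each error outside $D_1$, and apply Lemma 4.2 to the ancestors of any given error. □

The next lemma says that a device forgets its past, including the contents of its holes.

LEMMA 5.3. *Let $\pi$ be a device, let $N\ge3T$ and let $v$ be $N$-calm. Consider two runs with the same noise, both defined from time $t(v)-N$ on. Suppose that all their errors within distance $3N$ of $v$, at times from $t(v)-N$ to $t(v)$, lie in $D_{a_3}$. Then the runs agree at $v$.*

PROOF. Otherwise there is a path of $N$ disagreements starting at $v$. Put $a=a_3+1$. At each rest time except the first in its period, both runs have $M=\pi$ and $R=(0,0)$ outside $D_a$. So the path has $g$ consecutive sites in $D_a$ in each complete period.

By Lemma 4.1(iii), at least $0.9g$ of these sites are in $D_a^n$. The path therefore has at least $0.9\cdot2^{-n}(N-2T)>2^{-n}N/10$ sites in $D_a^n$. This contradicts the same lemma. □

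LEMMA 5.4. *For a device $\pi$, the runs started at times $-jT$ converge a.s. to a run $X^\pi$ whose errors lie in $D_{a_1}$. Except with probability $O(N^{-c})$ for every $c$, uniformly in $v$, the spin $X^\pi(v)$ equals a function of the noise within distance $N$ of $v$. The law of $X^\pi$ is a Gibbs measure with trivial tail.*

PROOF. Suppose that $N\ge3T$ and $v$ is $N$-calm. By Lemmas 5.2 and 5.3, all of these runs which start by time $t(v)-N$ agree at $v$. The latest of them uses only the noise within distance $4N$ of $v$. With Lemma 4.1(i), this proves the first two assertions.

The limit is a trajectory of the chain, so its law is Gibbs. By Borel–Cantelli, it differs at only finitely many sites from a field whose value at $v$ depends on the noise within distance $|v|/2$ of $v$. Kolmogorov's zero–one law now shows that the tail is trivial. □

The law of $X^\pi$ is invariant under shifts of $p$ and under the periods of $\pi$. Let $\nu_{\pi,w}$, for $w\in B\times[0,T)$, be its translates. Their average $\mu_\pi$ is a stationary Gibbs measure.

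## 6. A random bit shared by many columns.

We now build from gates a thin circuit whose output is random and yet nearly always the same in nearby columns. Let $s$ be a large odd integer, and put $W=s^3$ and $h=s^4$. A probability is *negligible* if it is $O(s^{-c})$ for every $c$. All regions considered in this section and the next have size polynomial in $s$. Outside a negligible event, we may therefore assume that all their sites are $\sqrt s$-calm, and we do so. We consider runs whose errors lie in $D_{a_1}$, relative to a plan in which the circuit stands throughout the relevant times.

A *block* is a square of sites in a plane $u=\text{constant}$, together with a track. A *circuit* consists of blocks, disjoint on each track, of three kinds.

(a) An *apex* is a single site. Its gate either outputs the coin, or *samples* a block of side $s$ in the preceding plane by copying the bit with the same $p$, $x$ and $y$.

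(b) An *ordinary block* has one or two predecessors in the preceding plane. They are no larger than the block, and each of their four sides is displaced by at most 1 from the corresponding side of the block. For a predecessor $P$, put

$$\Phi_P(x,y)=\max_{|y'-y|\le3}\ \min_{|x'-x|\le3}R(x',y'), \tag{6.1}$$

where only points of $P$, on its track and in the same column, are used. The gates of the block take either the maximum or the minimum of $\Phi_P$ over the predecessors.

(c) A *spreading block* has one predecessor $P$, occupying the same square. Its gates take the maximum of $\Phi_P$ over the columns $p'$ with $|p'-p|\le1$.

Each apex begins a *cone* of concentric blocks of sides $1,3,\dots,s$, each the only predecessor of the next. All other blocks, and their predecessors, have side $s$.

Each block has a copy in each column at each time. A copy $o$ of an apex is *good* if $\operatorname{dist}(o,F_n)>a_3L_n$ whenever $L_n\le\sqrt s$. This event has probability at least $0.9$ and depends only on the faults within distance $O(\sqrt s)$. By calmness, a good apex lies outside $D_{a_3}$.

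We give each copy of a block a *label* in the ordered set $0<*<1$. A good apex is labeled with its actual bit, and any other apex is labeled $*$. For the other blocks, we apply the prescribed maximum or minimum to the labels of the predecessors at the preceding time.

LEMMA 6.1. *In a copy labeled $c\in\{0,1\}$, all bits outside $D_{a_2}$ equal $c$. The label of a good coin apex is its coin. A good apex which samples a copy labeled $c\in\{0,1\}$ has label $c$.*

PROOF. Consider a wrong bit, say a 1 in a copy labeled 0. If it lies outside $D_{a_1+1}$, its gate was executed correctly. For both maximum and minimum gates, some predecessor labeled 0 then has $\Phi_P=1$. Thus an entire row of the window in (6.1) consists of wrong bits. Take the two ends of this row as parents. Wrong bits in $D_{a_1+1}$ are given no parents.

If the bit is at distance at least 4 from the left side of its block, its parents have $x'=x-3$ and $x'\ge x-1$. They are then as required by Lemma 4.2 for the functions $\pm(x-2t)$. If it is at distance at least 4 from the right side, we use $\pm(x+2t)$ instead. For a 0 in a copy labeled 1, every row of the window contains a wrong bit. We choose parents in the two extreme rows and argue in the same way with $y$.

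We claim, by induction on time, that a wrong bit $v$ in a block of side $\sigma$ has $\sigma\ge100$, has depth less than $\sigma/10$ and lies in $D_{a_2}$.

If $\sigma<100$, then $v$ is in the cone of a good apex. The apex is not wrong, so a chain from $v$ ends in $D_{a_1+1}$ within distance 50 of the apex. This is impossible, and hence $\sigma\ge100$.

By induction, the depth of $v$ is less than $\sigma/10+1$. Of the two relevant sides of its block, one is at distance at least $(\sigma-1)/2$ from $v$. The distance to that side decreases by at most 4 in each step of a chain, so it stays at least 4 for all ancestors of $v$. Lemma 4.2 therefore applies to them. It gives an $n$ for which $\operatorname{dist}(v,F_n)$ and the depth of $v$ are at most $a_2L_n$.

If the depth were at least $\sigma/10$, we would have $\sigma\le10a_2L_n$. For $\sigma=s$, this contradicts the calmness of $v$. For $\sigma<s$, it puts a good apex within $11a_2L_n$ of $F_n$, which is again impossible. This proves the claim.

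A good apex lies outside $D_{a_3}$. Its gate is thus executed correctly, and the bit which it samples lies outside $D_{a_2}$. The last two assertions follow. □

A cone fails with a probability which does not tend to 0 as $s$ grows. We remove the resulting labels $*$ by a version of the phase king method for Byzantine agreement [1]. Let $K=\lceil C_0\log s\rceil$, where $C_0=C_0(d)$ will be chosen below.

LEMMA 6.2. *There is a circuit without spreading blocks, contained in a cube of side $s^2$, whose last block has a label $Y$ with the following properties. The probability that $Y=*$ is negligible, and up to negligible terms,*

$$0.45^K\le\mathbf P(Y=1)\le0.55^K.$$

PROOF. Let $V$ be the minimum of the labels of $K$ cones started from coins. Put $k=\lceil\log^2s\rceil$, and perform $k$ rounds of the following procedure.

Sample $V$ with $4k$ cones. Sort the results with maximum and minimum gates, obtaining labels $y_1\le\dots\le y_{4k}$. Sample $y_{2k}$ with one more cone, the *king*, obtaining a label $\kappa$. Replace $V$ by

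$$\max\{y_k,\min(\kappa,y_{3k})\}.$$

Let $Y$ be the final value of $V$.

To lay this out, give each intermediate value its own square in a row of squares on track 1, where it is copied from plane to plane. Use track 2, for one operation at a time, to grow cones and to slide copies of squares along the row. The number of operations is bounded by a power of $\log s$, so the circuit fits in a cube of side $s^2$. Distinct apexes are at least $(s-1)/2$ apart. The events that they are good are therefore independent of each other and of the coins.

Outside a negligible event, fewer than $k$ of the $4k$ samples in each round have a bad apex, and at least one king is good. Assume this. If a round starts with $V=c\in\{0,1\}$, then $y_k=y_{3k}=c$, so $V$ is unchanged.

In any round, at most one of $y_k,y_{2k},y_{3k}$ is $*$. Suppose that the king is good. If $y_k\ne0$, then $y_{2k}=y_{3k}=\kappa=1$, and the result is 1. If $y_{3k}\ne1$, then $y_k=y_{2k}=\kappa=0$, and the result is 0. In the remaining case the result is $\kappa\ne*$.

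Hence $Y\ne*$, and $Y$ equals the initial $V$ unless that was $*$. The initial $V$ is 1 if all $K$ coin apexes are good and show 1. It is 0 if some good one shows 0. The bounds follow. □

We call this circuit, followed by $5W$ planes in which its output is simply copied, the *generator*. Write $Y(p,t)$ for the label of Lemma 6.2 in column $p$ at time $t$. Errors can carry information between columns and against the direction of the circuit, so the locality of $Y$ needs a proof.

Let $\widetilde Y(p,t)$ be the same label in an auxiliary run with the same noise, started at time $t-W$ from the generator alone on a blank background. The field $\widetilde Y$ is stationary in $(p,t)$. The value $\widetilde Y(p,t)$ depends only on the noise in columns and times within $4W$ of $(p,t)$.

LEMMA 6.3. *Suppose that during $[t-W,t]$ the plan has no holes, and nothing but the generator, within distance $2W$ of the circuit of Lemma 6.2. Then $Y(p,t)=\widetilde Y(p,t)$ outside a negligible event.*

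PROOF. It suffices to show that the two runs agree at each apex involved. A disagreement there starts a path of $N=\lfloor W/2\rfloor$ disagreements, in a region where the two plans agree. At a site outside $D_{a_1+1}$, the runs have the same $M$, both at that time and one step earlier. A disagreement at such a site must come from a gate, and we may choose the next step of the path to decrease $u$ by 1.

By Lemma 4.1(iii), there are at most $N/10$ other sites on the path, and the step from each increases $u$ by at most 3. At the last site outside $D_{a_1+1}$, the coordinate $u$ has therefore decreased by at least $0.6N-1>s^2$. There are no gates there, which is a contradiction. □

Append $m$ spreading blocks to the generator. Outside a negligible event, the label of the last one, in column $p$ at time $t+5W+m$, is

$$Z(p,t)=\max_{|p'-p|\le m}I_{\{\widetilde Y(p',t)=1\}}.$$

LEMMA 6.4. *For a suitable $C_0$ and all large $s$, one can choose $m$ with $h^{7d}\le m\le s^{O(1)}$ so that:*

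(i) *$3^{-d}/2\le\mathbf P(Z(p,t)=1)\le1/2$;*

(ii) *with probability tending to 1, $Z(p',t)=Z(p,t)$ for all $|p'-p|\le4h^6$.*

PROOF. Let $f(m)$ be the probability in (i), and let $q=f(0)$. The field $\widetilde Y$ does not depend on $m$. Stationarity and finite dependence give

$$1-(1-q)^{\lfloor m/(10W)\rfloor}\le f(m)\le(2m+1)^dq,\qquad f(m+1)\le3^df(m).$$

Take the least $m$ with $f(m)\ge3^{-d}/2$. Then (i) holds. By Lemma 6.2, $m$ is at most a power of $s$, and $m\ge h^{7d}$ if $C_0$ is large enough.

Along a coordinate line in $p$, the 1's of $Z$ occur in intervals of length at least $2m+1$. By stationarity, two neighboring columns differ with probability at most $2/(2m+1)$. A union bound gives (ii). □

## 7. Proof of main result for $d\ge6$.

The following proposition turns a mixture over positions, which is visible in the tail, into randomness which is produced locally.

PROPOSITION 7.1. *Let $\pi_1,\dots,\pi_j$ be devices, and let $\bar\mu=j^{-1}\sum_i\mu_{\pi_i}$. For every $r$ and every $\delta\in(0,1)$, there is a device $\pi$ for which the average over $w$ of*

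$$\big\|\nu_{\pi,w}|_{\Lambda_r}-\bar\mu|_{\Lambda_r}\big\|$$

*is less than $3\delta$.*

PROOF. Let $B_i\times[0,T_i)$ be the period cell of $\pi_i$. Choose $i$ uniformly, and then choose an offset $o$ uniformly in that cell. The mean of $\nu_{\pi_i,o}$ is $\bar\mu$.

The pair $(i,o)$ can be written as a function of a uniform residue modulo some integer. Sums of nondegenerate i.i.d. bits become uniform modulo that integer. We may therefore fix $J$ and a map $\xi\mapsto(i(\xi),o(\xi))$ on $\{0,1\}^J$ with the following property. For i.i.d. bits with any mean in $[3^{-d}/2,1/2]$, the image has law within $\delta$ of the law of $(i,o)$. These choices do not depend on $s$, which will tend to infinity.

*Step 1: the layout.* Let $B=[0,h+12W)^2\times[0,m^2)$. Place the circuit of Lemma 6.2 in $[5W,6W]^3$, with its output on track 1 over the square $[5W,5W+s)^2$. Follow it by the rest of the generator and by $m$ spreading blocks. Continue to copy the result up to the plane $u=m^2-2$. We call this last part the *bus*.

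Along the bus, place a row of cubes of side $h$, separated by gaps of length $W$ and stopping between $W$ and $h+2W$ short of the end of $B$. Their least $x$ and $y$ coordinates are $5W$ and $5W+s+2$. This leaves room for shells and arrows. A robot at $(5W,5W+s+2,u)$, inside a cube, receives a bit of the bus as its input. The cubes fill a fraction $1-o(1)$ of $B$.

*Step 2: the programs.* We use three kinds of robots.

A *loader* starts inside a cube and waits for $h^4$ orders. It then reads $J$ bits $\xi$ from the bus, at fixed times at least $10W$ apart. Next it fills the cube, apart from a margin of width $O(s)$, with copies of the robot of $\pi_{i(\xi)}$, and vanishes. It chooses their positions and starting times so that they form part of the translate of $\pi_{i(\xi)}$ by $o(\xi)$. The offset is measured from the corner of the cube and from the loader's starting time. The loader prints the layers of boxes in decreasing order of $y$, and so it never enters an active box. All of this takes $O(h^4)$ orders.

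A *keeper* looks after one cube and performs the following cycle. It prints a loader in the cube, leaves, and seals the cube while the loader is still waiting. It then waits for $h^5$ orders, floods the cube, removes the arrows and waits for the walls to disappear. After $m^4$ cycles it vanishes.

The *master* starts at $(1,1,1)$. It writes the gates, prints a keeper next to each cube, and returns home. This takes at most $m^3$ steps. The keepers are given initial delays, so that they all begin their cycles between $2m^3$ and $3m^3$ steps after the start. When they have vanished, the master erases the gates and returns home. It rests for a fraction $\delta+o(1)$ of the whole period, restores its initial word, and begins again.

The programs contain only fixed data, the description of the generator and numbers with $O(\log s)$ digits. Their lengths, and hence the durations of their orders, are bounded by a power of $\log s$. In particular, each hole lasts less than $h^6$ steps. For all but a fraction $o(1)$ of a keeper's cycle, the loader has finished and the flood has not begun.

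Input bits are read only inside holes. The evolution outside the holes therefore defines a plan $\pi$. The final rest gives Definition 5.1(ii) for large $s$, with any fixed $n$ such that $2^{-n}<\delta/2$. Thus $\pi$ is a device.

Call a site $v=(p,z,t)$ *interior* if, for every $\xi$, all points within distance $s$ of $(z,t)$ lie in the filled part of one cube, after the loader has finished and before the flood begins. Interior sites have density $1-\delta-o(1)$.

*Step 3: the law near an interior site.* Fix an interior site $v$, in column $p$, and consider its hole. By Lemmas 6.3 and 6.4, the following event has probability $1-o(1)$. In all columns within $4h^6$ of $p$, the $J$ copies of the bus block which the loader is to read have the same labels $\xi=(\xi_1,\dots,\xi_J)$. Here the $\xi_l$ are values of $Z(p,\cdot)$ at fixed times at least $10W$ apart. They are i.i.d., with mean in $[3^{-d}/2,1/2]$, and they depend only on the noise before time $t(v)-s$.

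On this event, extend $\pi$ into the hole, up to the start of the flood, by letting the loader read $\xi$. The extension is undefined only in the holes of the printed copies. It has the defining property of a plan, provided that the $J$ input bits are correct. By Lemma 6.1, in the columns just mentioned, an incorrect input bit can affect an update only at a site of $D_{a_2+3}$. The errors outside the hole also lie in this set.

We repeat the proof of Lemma 5.2 for the extension, with $D_{a_2+3}$ in place of $D_1$. A chain starting within distance $s$ of $v$ stops when it leaves the hole, so it stays within these columns. We conclude that all errors of $X^\pi$ relative to the extension, within distance $s$ of $v$, lie in $D_{a_3}$.

Near $v$, the extension is a translate of $\pi_{i(\xi)}$. For each $\zeta\in\{0,1\}^J$, let $X^\zeta$ be the run of Lemma 5.4 for the translate selected by $\zeta$, built from the same noise. By Lemma 5.3 with $N=\lfloor s/10\rfloor$, we have $X^\pi=X^\xi$ on $v+\Lambda_r$ with probability $1-o(1)$.

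By Lemma 5.4, with probability $1-o(1)$, each $X^\zeta$ agrees on $v+\Lambda_r$ with a function of the noise within distance $s/2$ of $v$. That noise is independent of $\xi$. Hence the law of $X^\pi$ on $v+\Lambda_r$ is within $o(1)$ of

$$\sum_\zeta\mathbf P(\xi=\zeta)\operatorname{Law}\big(X^\zeta|_{v+\Lambda_r}\big).$$

A uniform offset stays uniform under a deterministic shift, so this mixture is within $\delta$ of $\bar\mu|_{\Lambda_r}$.

All the estimates are uniform over interior sites. The average in the proposition is therefore at most $2\delta+o(1)$. □

PROOF OF THEOREM 2.3 FOR $d\ge6$. Let $\mathscr K$ be the closure of the set of all $\mu_\pi$. It is a compact set of stationary Gibbs measures for our interaction. By Proposition 7.1, it contains every finite average of measures $\mu_\pi$, so it is convex.

Apply the proposition with $j=1$. The resulting $\mu_\pi$ is within $3\delta$ of $\mu_{\pi_1}$ on $\Lambda_r$, and $\Delta_r(\mu_\pi)<6\delta$ by Lemmas 3.1(ii) and 5.4. Here $r$ and $\delta$ are arbitrary, and $\Delta_r$ increases with $r$. Each of the open sets $\{\mu\in\mathscr K:\Delta_r(\mu)<1/l\}$ is therefore dense. By Baire's theorem, so is their intersection, which is the set of pure phases in $\mathscr K$.

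For (ii), compare two devices with long periods. In the first, a robot idles. In the second, it paints almost all of a large box, waits for almost all of its period, and erases the paint. Errors have probability at most $1/10$, so paint has different frequencies under the two measures. Lemma 3.2 completes the proof. □

## 8. Proof of main result for $2\le d\le5$.

*The case $3\le d\le5$.* We use the same construction without faults, columns or gates. Define $G$ on $\mathbf Z^{d-1}$, with $\{0,1\}^{d-1}$ in rule 1, and let the input bits be independent fair coins. Robots and holes work as before, since $d-1\ge2$. Omit condition (ii) from Definition 5.1.

For a device $\pi$, the run $X^\pi$ has no errors and is independent in different period cells. So its tail is trivial. To prove Proposition 7.1, use a single cube and a keeper which cycles forever. The loader now reads independent fair bits directly, and near an interior site the run is exactly a run of the selected translate.

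The last proof of Section 7 then applies. Every member of $\mathscr K$ is the law of a trajectory of the same chain, since this property is preserved by mixtures and weak limits. Its conditional law in a finite set is proportional to the product of the local transition probabilities involving that set. Thus these fields are Markov with a common finite range, and Lemma 3.2 applies.

*The case $d=2$.* Let $\rho$ be the measure of maximal entropy on lozenge tilings. We regard a tiling as an ordered family of disjoint lattice paths $x_i(t)$, $i\in\mathbf Z$, with $x_i(t+1)-x_i(t)\in\{0,1\}$. Each site is empty or records the next step of its path. We use three known facts.

(a) Given the outside of a box, $\rho$ is uniform on the allowed fillings [12, 17].

(b) The tail of $\rho$ is trivial ([17], Chapters 8 and 9).

(c) The largest atom of the number of paths meeting $l$ consecutive sites of a row tends to 0 as $l\to\infty$.

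For (c), a row is a discrete sine process [12]. The number in question is therefore a sum of independent Bernoulli variables [11], and its variance grows like $\log l$.

Given a stationary law $\lambda$ on $\{0,1\}^{\mathbf Z}$, take $\omega$ with law $\lambda$, independent of the paths, and give path $i$ the color $\omega_i$. The resulting law $\mu_\lambda$ does not depend on which path is numbered 0, and it is stationary. Every path leaves every box, so each uncolored filling of a box has exactly one coloring compatible with the outside. By (a), $\mu_\lambda$ is conditionally uniform on the locally allowed colored fillings. Hence it is Markov with a finite range which does not depend on $\lambda$.

The map $\lambda\mapsto\mu_\lambda$ is affine and continuous. Its image $\mathscr K$ is compact and convex, and satisfies (ii). Mixing laws $\lambda$ are dense, so it remains to show that $\mu_\lambda$ has trivial tail when $\lambda$ is mixing.

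Let $X$ and $X'$ have law $\mu_\lambda$, agree outside a box $\Lambda$, and be conditionally independent inside it. Number their paths consistently outside $\Lambda$. They share the sequence $\omega$, which is independent of the two families of paths. Let $g(x)$ and $g'(x)$ be the indices of their first paths at or to the right of $(x,0)$, and put

$$c_\Lambda(x)=\mathbf P\big(g(x)=g'(x)\big).$$

This is the expected sum of the squared conditional probabilities of the values of $g(x)$. By Jensen's inequality it decreases as $\Lambda$ grows. By stationarity, its limit $c$ does not depend on $x$.

For points $x_1,\dots,x_J$, the Cauchy–Schwarz inequality gives

$$c^2\le E\Big(\frac1J\sum_iI_{\{g(x_i)=g'(x_i)\}}\Big)^2\le\frac1J+\max_{i\ne j}\mathbf P\big(g(x_i)-g(x_j)=g'(x_i)-g'(x_j)\big).$$

As $\Lambda$ increases to $\mathbf Z^2$, the two uncolored configurations become locally independent by (b). By (c), the limit of the last term is then arbitrarily small when the $x_i$ are far apart. Hence $c=0$.

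Another application of Cauchy–Schwarz gives $\mathbf P(g(0)-g'(0)=i)\le c_\Lambda(0)$ for every $i$. So $|g(0)-g'(0)|\to\infty$ in probability, and near the origin $X$ and $X'$ display distant parts of $\omega$. Since $\lambda$ is mixing, every local function $f$ satisfies

$$E\big[E(f(X)\mid X|_{\Lambda^c})^2\big]=E[f(X)f(X')]\longrightarrow\big(Ef(X)\big)^2.$$

Thus the tail is trivial. With Lemma 3.2, this completes the proof of Theorem 2.3. □

## REFERENCES

[1] BERMAN, P., GARAY, J. A. and PERRY, K. J. (1989). Towards optimal distributed consensus. In *Proc. 30th IEEE Symposium on Foundations of Computer Science* 410–415.

[2] DEL JUNCO, A. and ROSENBLATT, J. (1979). Counterexamples in ergodic theory and number theory. *Math. Ann.* **245** 185–197.

[3] DURAND, B., ROMASHCHENKO, A. and SHEN, A. (2012). Fixed-point tile sets and their applications. *J. Comput. System Sci.* **78** 731–764.

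[4] GÁCS, P. (2001). Reliable cellular automata with self-organization. *J. Statist. Phys.* **103** 45–267.

[5] GÁCS, P. and REIF, J. (1988). A simple three-dimensional real-time reliable cellular array. *J. Comput. System Sci.* **36** 125–147.

[6] GEORGII, H.-O. (1988). *Gibbs Measures and Phase Transitions*. de Gruyter, Berlin.

[7] GOLDSTEIN, S., KUIK, R., LEBOWITZ, J. L. and MAES, C. (1989). From PCA's to equilibrium systems and back. *Comm. Math. Phys.* **125** 71–79.

[8] HOFFMAN, C. (1999). A Markov random field which is K but not Bernoulli. *Israel J. Math.* **112** 249–269.

[9] HOFFMAN, C. (2011). Subshifts of finite type which have completely positive entropy. *Discrete Contin. Dyn. Syst.* **29** 1497–1516.

[10] DEN HOLLANDER, F. and STEIF, J. E. (1997). On K-automorphisms, Bernoulli shifts and Markov random fields. *Ergodic Theory Dynam. Systems* **17** 405–415.

[11] HOUGH, J. B., KRISHNAPUR, M., PERES, Y. and VIRÁG, B. (2006). Determinantal processes and independence. *Probab. Surv.* **3** 206–229.

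[12] KENYON, R. (1997). Local statistics of lattice dimers. *Ann. Inst. H. Poincaré Probab. Statist.* **33** 591–618.

[13] MARTON, K. and SHIELDS, P. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977.

[14] MARTON, K. and SHIELDS, P. (1996). Correction to "Entropy and the consistent estimation of joint distributions." *Ann. Probab.* **24** 541–545.

[15] MIĘKISZ, J. and TAATI, S. (2025). Quasicrystalline Gibbs states in 4-dimensional lattice-gas models with finite-range interactions. Preprint, arXiv:2512.24436.

[16] VON NEUMANN, J. (1966). *Theory of Self-Reproducing Automata* (A. W. Burks, ed.). Univ. Illinois Press, Urbana.

[17] SHEFFIELD, S. (2005). Random surfaces. *Astérisque* **304**.

[18] STEIF, J. E. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.

[19] TOOM, A. L. (1980). Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems* (R. L. Dobrushin and Ya. G. Sinai, eds.) 549–575. Dekker, New York.
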